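\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\cost}{{\rm cost}}

\begin{document}

\title{A Distance Duality for Three or More Convex Sets\\ and the Optimal Exponent of Its Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Kalantari's {\it distance duality}, two disjoint compact convex sets contain one point each whose Voronoi cells separate the sets. We determine how far this extends to $k \geq 3$ pairwise disjoint compact convex sets in Euclidean space. A {\it witness set} is a finite subset of their union whose nearest neighbor rule assigns every point of every set to that set. Suppose the largest diameter is at most $R \geq 1$ times the smallest distance between two of the sets. We first prove that in every dimension there is a witness set of at most $k(k-1)^{8R^2}$ points. For $k=2$ this is the witness pair. Our main result is a matching lower bound: for all $k \geq 3$ and $R \geq 1$ there are $k$ such polytopes, in dimension $O(kR^2)$, for which every witness set has at least $k^{cR^2}$ points. Here $c>0$ is absolute, though very small. Thus, when the dimension is unrestricted, the logarithm of the worst-case size is $\Theta(R^2 \log k)$. In particular, passing from two sets to three raises the size from $2$ to $2^{\Theta(R^2)}$. We also show that three convex sets in the plane can require $\Omega(\log R)$ points.
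\end{abstract}

{\bf Keywords:} Convex Sets, Separation Theorems, Distance Duality, Voronoi Diagrams, Nearest Neighbor Condensation, Lower Bounds

\section{Introduction}

A separation theorem supplies a short certificate that convex sets are disjoint. In the {\it distance duality} of Kalantari \cite{Kal}, which generalizes the case of a point and a finite convex hull \cite{KalCH}, the certificate is taken from the sets themselves. Two compact convex sets $K,K' \subset \R^m$ are disjoint exactly when some $(p,p') \in K \times K'$ has $K$ inside the open Voronoi cell of $p$ and $K'$ inside that of $p'$. The Triangle Algorithm finds such a {\it witness pair} in $O(\rho_*^2/\delta_*^2)$ iterations, where $\rho_*$ is the larger diameter and $\delta_*=d(K,K')$.

The conclusions of \cite{Kal} announce an extension of the duality to more than two sets, with applications to machine learning, but do not specify its form. In this article we study the extension that keeps both features of a witness pair: the points belong to the sets, and their Voronoi cells separate the sets. We ask how many points this takes. For three sets the worst-case number turns out to be exponential, and the exponent is, up to a constant factor, the same ratio $\rho_*^2/\delta_*^2$ that bounds the iterations for two sets.

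In pattern recognition such a collection of points is called a {\it consistent subset}, after Hart \cite{Hart}. Wilfong \cite{Wilfong} studied the complexity of finding a smallest one, and Salzberg, Delcher, Heath and Kasif \cite{Salzberg} studied how many labeled points are needed to represent geometric concepts. The closest upper bound known to us is that of Gottlieb, Kontorovich and Nisnevitch \cite{GKN}, who use the fact that a $\delta_*$-net is consistent. For $k$ sets in $\R^m$ this argument gives
\begin{equation} \label{net}
k\,(2\rho_*/\delta_*+1)^m
\end{equation}
points. It makes no use of convexity and is exponential in the dimension. On the side of lower bounds, Hajnal, Liu and Tur\'an \cite{HLT} exhibit a linear threshold function on $\{0,1\}^m$ whose consistent subsets all have $2^{\Omega(m)}$ points. That example depends on the points being vertices of the cube. Once the two classes are replaced by their convex hulls, the distance duality reduces the number to two. We are not aware of a published dimension-free upper bound, or of a published exponential lower bound, for three or more convex classes.

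In Section 2 we prove the upper bound. In Section 3 we state a theorem on chains of points and show how it forces a set to be large. In Section 4 we construct the chains. In Section 5 we deduce the lower bounds, first for many sets and then for three. Section 6 contains concluding remarks and open questions.

\subsection{Outline}

Throughout, $d$ is the Euclidean distance, and $K_1,\dots,K_k \subset \R^m$ are nonempty, pairwise disjoint, compact and convex. We write $\rho_*$ for their largest diameter and $\delta_*=\min_{i \neq j} d(K_i,K_j)$.

\begin{definition}
A nonempty finite set $W \subset K_1 \cup \dots \cup K_k$ is a {\it witness set} if, for every $i$ and every $x \in K_i$, all points of $W$ nearest to $x$ belong to $K_i$.
\end{definition}

A witness set meets each $K_i$. A witness set of two points for two sets is a witness pair. We establish the following results.

\textbf{(i)} Convexity removes the dimension from (\ref{net}).

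\begin{thm} \label{upper}
Let $k \geq 2$, $R \geq 1$ and $\rho_* \leq R\delta_*$. Then $K_1,\dots,K_k$ have a witness set of at most $k(k-1)^{8R^2}$ points.
\end{thm}

\textbf{(ii)} For every $k \geq 3$, the exponent in Theorem \ref{upper} is optimal up to a constant factor. This is the main result.

\begin{thm} \label{lower}
There is an absolute constant $c>0$ with the following property. For all $k \geq 3$ and $R \geq 1$ there are $k$ pairwise disjoint polytopes in dimension $O(kR^2)$, with $\rho_* \leq R\delta_*$, for which every witness set has at least $k^{cR^2}$ points.
\end{thm}

\textbf{(iii)} No bound in terms of $k$ and the dimension alone is possible. Three sets in the plane can require $\Omega(\log R)$ points (Proposition \ref{plane}).

Table 1 summarizes the bounds. Its third row follows from Theorem \ref{upper} and from Theorem \ref{lower} applied with $R$ a small constant multiple of $\sqrt m$.

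\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Family with $\rho_* \leq R\delta_*$ & Lower bound & Upper bound\\
\hline
$k=2$, any dimension & $2$ & $2$, see \cite{Kal}\\
$k \geq 3$, unrestricted dimension & $k^{cR^2}$ & $k(k-1)^{8R^2}$\\
$k=3$, dimension $m$, $R=\sqrt m$ & $2^{\Omega(m)}$ & $3 \cdot 2^{8m}$\\
$k=3$, in the plane & $\Omega(\log R)$ & $O(R^2)$, by (\ref{net})\\
\hline
\end{tabular}
\caption{The worst-case size of a smallest witness set.}
\end{table}

Several ideas in the proofs come from elsewhere. The upper bound uses Halpern's iteration \cite{Halpern}, and adapts to changing projections the estimate of consecutive iterates given by Sabach and Shtern \cite{Sabach}. Traveling far in steps of small total squared length, and imitating many sets by three, are both features of the divergent product of three projections of Kopeck\'a and M\"uller \cite{KM}, which builds on work of Paszkiewicz. Our constructions for these two purposes are different from theirs. Attaching position labels that do not depend on the data is the idea behind the synchronization strings of Haeupler and Shahrasbi \cite{HS}. Our labels come from Reed--Solomon codes \cite{RS}. Apart from elementary facts, the only result used without proof is the minimax theorem for a function that is affine in each of two variables ranging over compact convex sets.

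\section{A Distance Duality for Several Convex Sets}

Let $\pr_i(x)$ be the point of $K_i$ nearest to $x$. Recall that $\pr_i$ does not increase distances, and that
\begin{equation} \label{pyth}
d^2(x,q) \geq d^2(x,\pr_i(q))+d^2(q,\pr_i(q)), \quad x \in K_i,\ q \in \R^m.
\end{equation}
A finite subset of the union that is closed under all the projections would therefore be a witness set. The last term in (\ref{pyth}) leaves room for an error, so approximate closure is enough.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Witness Construction ($K_1,\dots,K_k$, $R$)}

{\bf Step 0.} Choose $o_i \in K_i$ for each $i$. Set $L=\lceil 8R^2 \rceil$ and $\lambda_j=2/(j+1)$.

{\bf Step 1.} For each sequence $(i_1,\dots,i_L)$ in $\{1,\dots,k\}$ with consecutive terms distinct, set $x_0=0$ and compute
$$x_j=\lambda_j o_{i_j}+(1-\lambda_j)\pr_{i_j}(x_{j-1}), \quad j=1,\dots,L.$$

{\bf Step 2.} Output the set $W$ of all the points $x_L$.
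\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem \ref{upper}]
We have $x_j \in K_{i_j}$ and $|W| \leq k(k-1)^{L-1} \leq k(k-1)^{8R^2}$. Fix $i$ and $q \in W \setminus K_i$. It suffices to find $p \in W \cap K_i$ that is strictly closer than $q$ to every point of $K_i$.

Let $q=x_L$ come from $(i_1,\dots,i_L)$, so that $i_L \neq i$. Put $i_{L+1}=i$ and define $x_{L+1}$ by the same recurrence. Let $x'_0,\dots,x'_L$ be the points that come from $(i_2,\dots,i_{L+1})$, and put $p=x'_L \in W \cap K_i$. Writing $l=i_{j+1}$, we have
$$x'_j-x_{j+1}=(1-\lambda_j)\big(\pr_l(x'_{j-1})-\pr_l(x_j)\big)+(\lambda_j-\lambda_{j+1})\big(o_l-\pr_l(x_j)\big).$$
Hence $\epsilon_j=d(x'_j,x_{j+1})$ satisfies
$$\epsilon_j \leq \frac{j-1}{j+1}\,\epsilon_{j-1}+\frac{2\rho_*}{(j+1)(j+2)}.$$
This gives $j(j+1)\epsilon_j \leq (j-1)j\,\epsilon_{j-1}+2\rho_*$, and so $\epsilon_L \leq 2\rho_*/(L+1)$. Also $d(x_{L+1},\pr_i(q)) \leq \lambda_{L+1}\rho_*$. Therefore $d(p,\pr_i(q)) \leq 4\rho_*/(L+1)$.

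For $x \in K_i$, both $d(x,p)$ and $d(x,\pr_i(q))$ are at most $\rho_*$. Using (\ref{pyth}) we get
$$d^2(x,p) \leq d^2(x,\pr_i(q))+\frac{8\rho_*^2}{L+1}<d^2(x,\pr_i(q))+\delta_*^2 \leq d^2(x,q). \qedhere$$
\end{proof}

\section{A Theorem for Propagating Distance Bounds}

Suppose $x$ is close to a witness point, and that this witness point is known to lie in a convex set $C$. The next definition measures how much of this closeness can be lost when $x$ moves.

\begin{definition}
The {\it cost} of the step from $x$ to $x^+$ relative to a compact convex set $C$ is
\begin{equation} \label{costdef}
\cost(x,x^+;C)=\max_{y \in C}\big(d^2(x^+,y)-d^2(x,y)\big)=\Vert x^+\Vert^2-\Vert x\Vert^2-2\min_{y \in C}(x^+-x)^Ty.
\end{equation}
\end{definition}

The following theorem, proved in Section 4, provides chains of small cost that lead from the origin to exponentially many distant points. The essential point is that the bound on the number $n$ of sets does not depend on $T$.

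\begin{thm} \label{chains}
Let $s \geq 16$ be an integer and let $T_0 \geq 1$. There are an integer $T \in [T_0/2,T_0]$ and polytopes $C_1=\{0\},C_2,\dots,C_n$ in a space of dimension at most $5sT$, with $n \leq 2^{67}s$, such that the following hold for $B=\conv(C_1 \cup \dots \cup C_n)$.

(i) Every point of $B$ has norm at most $3\sqrt T$.

(ii) For each word $w \in \{1,\dots,s\}^T$ there is a chain $0=x_0,x_1,\dots,x_\ell$, with $\ell=2^{10}T$, and there are indices $\alpha_i$ with $x_i \in C_{\alpha_i}$ for $i<\ell$, such that
\begin{equation} \label{costs}
\sum_{i<\ell}\cost(x_i,x_{i+1};C_{\alpha_i}) \leq \frac{T}{128}, \qquad \sum_{i<\ell}\cost(x_i,x_{i+1};B) \leq 3T.
\end{equation}

(iii) If two words differ in exactly $h$ positions, the squared distance between the ends of their chains is $h/8$.
\end{thm}

We use the theorem through the following lemma. From now on $\gamma=2^{-18}$.

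\begin{lemma} \label{count}
In the setting of Theorem \ref{chains}, let $Q$ be a finite set. Suppose that for every $\alpha$ and every $x \in C_\alpha$ there is $q \in Q$ with
\begin{equation} \label{track}
q \in (1-\gamma)C_\alpha+\gamma B, \qquad d^2(x,q) \leq d^2(x,Q)+\gamma.
\end{equation}
Then $|Q| \geq s^{T/4}$.
\end{lemma}

\begin{proof}
Taking $\alpha=1$ gives $d^2(0,Q) \leq 9\gamma^2T$. Consider the chain of a word, and choose $q$ as in (\ref{track}) for $x_i \in C_{\alpha_i}$. The function maximized in (\ref{costdef}) is affine in $y$, so
$$d^2(x_{i+1},Q) \leq d^2(x_{i+1},q) \leq d^2(x_i,Q)+\gamma+(1-\gamma)\,\cost(x_i,x_{i+1};C_{\alpha_i})+\gamma\,\cost(x_i,x_{i+1};B).$$
Summing over $i$ and using (\ref{costs}),
$$d^2(x_\ell,Q) \leq \Big(9\gamma^2+2^{10}\gamma+\frac{1}{128}+3\gamma\Big)T \leq \frac{T}{64}.$$
Assign to each word a point of $Q$ nearest to the end of its chain. If two words receive the same point, their ends have squared distance at most $T/16$, so the words differ in at most $T/2$ positions. Thus one point is assigned to at most $2^Ts^{T/2}$ words. It follows that $|Q| \geq (\sqrt s/2)^T \geq s^{T/4}$.
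\end{proof}

\section{The Chains: Construction and Analysis}

Each chain is sampled from a path $x_w(t)$, $0 \leq t \leq T$, that records one symbol of $w$ per unit of time. The coordinates are arranged in levels. A symbol is first written at level $0$, whose coordinates are reused. It is then rotated slowly into level $1$, then into level $2$, and so on, until it reaches a coordinate reserved for its position.

A rotation has a positive cost relative to a point $y$ that lags behind in the same rotation. A constant loss of this kind at each level would be too much, because the number of levels is unbounded. We therefore add {\it clock} coordinates, which do not depend on $w$ and which gain against a lagging point. The remaining losses are summable over the levels.

\subsection{Blocks and Their Names}

For $j \geq 0$ let
$$M_j=2^{14 \cdot 2^j}, \qquad N_j=M_j^2, \qquad L_j=N_j/N_0.$$
Then $N_{j+1}=N_j^2$, $L_0=1$ and $L_{j+1}=N_jL_j$. Choose $J$ with $L_J \leq T_0<L_{J+1}$, and set $T=L_J\lfloor T_0/L_J \rfloor$. Thus $T_0/2 \leq T \leq T_0$.

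For $0 \leq j \leq J$, divide $[0,T)$ into consecutive intervals $[b,b+L_j)$, called {\it $j$-blocks}. A $(j+1)$-block is the {\it parent} of the $N_j$ $j$-blocks that it contains. These are its {\it children}, numbered $0,\dots,N_j-1$ from the left.

Let $F_j$ be the field with $N_j$ elements, enumerated as $0,\dots,N_j-1$. Each $j$-block receives a {\it name} in $F_j \times F_j$, as follows. There are fewer than $N_J$ blocks at level $J$, and we give them distinct names. Since $N_{j+1}^2=N_j^4$, we may fix a bijection between $F_{j+1} \times F_{j+1}$ and the polynomials of degree at most $3$ over $F_j$. If the name of a $(j+1)$-block corresponds to the polynomial $A$, we name its $i$-th child $(i,A(i))$. We need three properties.

\begin{itemize}
\item The children of one block have distinct names.
\item Two $(j+1)$-blocks with the same name have the same sequence of children's names.
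\item Two $(j+1)$-blocks with different names have at most three children's names in common.
\end{itemize}

\subsection{The Paths}

For $0 \leq j \leq J$, take mutually orthogonal unit vectors
$$e^j_a \ \ \text{(clock)}, \qquad f^j_{a,r,\sigma} \ \ \text{(data)}, \qquad a \in F_j \times F_j,\quad 0 \leq r<L_j,\quad 1 \leq \sigma \leq s.$$
We call these coordinates of {\it level} $j$ and {\it name} $a$. Fix a word $w=(w_0,\dots,w_{T-1})$. For a $j$-block $I=[b,b+L_j)$ with name $a$, and an integer $u \in I$, write
$$e_I=e^j_a, \qquad f^j_u=f^j_{a,\,u-b,\,w_u}.$$
The path is
\begin{equation} \label{path}
x_w(t)=\sum_I H_I(t)\,e_I+\frac14\sum_{u=0}^{T-1}g_u(t), \qquad 0 \leq t \leq T,
\end{equation}
where $I$ ranges over the blocks of all levels and the terms are defined as follows.

If $I=[b,b+L_j)$ is a $j$-block with $j<J$, and its parent ends at $b^+$, then
$$H_I(t)=\begin{cases}
\sqrt{2(t-b)}, & \text{if } b \leq t<b+L_j \quad (\text{\it rising});\\
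\sqrt{2L_j}\,\exp\Big(-\dfrac{t-b-L_j}{M_jL_j}\Big), & \text{if } b+L_j \leq t<b^+ \quad (\text{\it decaying});\\
0, & \text{otherwise.}
\end{cases}$$
For a $J$-block, $H_I$ is zero before $b$, rises in the same way, and then stays equal to $\sqrt{2L_J}$.

Let $E_j=E_j(u)$ be the right end of the $j$-block containing $u$, so that $u+1=E_0 \leq \dots \leq E_J \leq T$. Then
$$g_u(t)=\begin{cases}
0, & \text{if } t<u;\\
\sqrt{t-u}\,f^0_u, & \text{if } u \leq t<E_0;\\
\cos\theta\,f^j_u+\sin\theta\,f^{j+1}_u, \quad \theta=\dfrac{\pi}{2}\min\Big\{1,\dfrac{t-E_j}{M_jL_j}\Big\}, & \text{if } E_j \leq t<E_{j+1},\ j<J;\\
f^J_u, & \text{if } t \geq E_J.
\end{cases}$$
The path is right-continuous, and it is smooth between consecutive integers. A {\it state} is a point $x_w(t)$ with $w$ any word and $0 \leq t<T$. Put $\beta=33/16$.

\begin{lemma} \label{basic}
(i) For $j<J$ and $t<T$, each nonzero level-$j$ coordinate of $x_w(t)$ comes from a child of the $(j+1)$-block containing $t$. No coordinate of any level receives nonzero contributions from two terms of (\ref{path}).

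(ii) In a state, the level-$j$ clock coordinates lie in $[0,\sqrt{2L_j}]$, the data coordinates lie in $[0,1/4]$, and the norm is at most $3\sqrt T$.

(iii) We have $x_w(0)=0$ and $\Vert x_w(T)\Vert^2=\beta T$. If $w,w'$ differ in $h$ positions, then $d^2(x_w(T),x_{w'}(T))=h/8$.

(iv) All the paths together use at most $5sT$ coordinates.
\end{lemma}

\begin{proof}
For $j<J$, the coefficient of $e_I$ for a $j$-block $I$ vanishes when $t$ is outside the parent of $I$. So does the coefficient of $f^j_u$ for $u \in I$. Children of one block have distinct names, and so do the $J$-blocks. This proves (i) and the coordinate bounds in (ii).

The squared norm of the clock part of level $j$ is at most $2L_{j+1}$ for $j<J$, and at most $2T$ for $j=J$. That of the data part is at most $T/16$. Since $\sum_{j \leq J}L_j \leq 2T$, the total is less than $9T$. This completes (ii).

Part (iii) follows from the definitions, which give
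$$x_w(T)=\sqrt{2L_J}\sum_{J\text{-blocks } I}e_I+\frac14\sum_u f^J_u.$$

There are at most $2T$ blocks, hence at most $2T$ clock coordinates in use. At level $j$ at most $s\min\{T,N_j^2L_j\}$ data coordinates are used. Use the bound $sT$ for the top two levels, and $N_j^2L_j \leq L_{j+2}$ for the others. This gives at most $4sT$ data coordinates and proves (iv).
\end{proof}

\subsection{The Loss at One Level}

Let $t$ be a non-integer time and $u=\lfloor t \rfloor$. Put
$$v_u=\sqrt2\,e_{[u,u+1)}+\tfrac14 f^0_u, \qquad \text{so that } \Vert v_u\Vert^2=\beta.$$
The velocity of the path can be written as
\begin{equation} \label{velocity}
\dot x_w(t)=\frac{v_u}{2\sqrt{t-u}}+\sum_{j<J}D_j(t).
\end{equation}
The first term comes from the two level-$0$ coordinates being written at time $t$. The vector $D_j(t)$ is the sum of the derivatives of three kinds of terms in (\ref{path}): the rising $(j+1)$-block, the decaying $j$-blocks, and the data rotating from level $j$ to level $j+1$.

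\begin{lemma} \label{transfer}
Let $j<J$ and let $t$ be a non-integer time. Write $t=b+\tau L_j$, where $b$ is the left end of the $(j+1)$-block containing $t$. Then every state $y$ satisfies
\begin{equation} \label{loss}
D_j(t)^Ty \geq -\frac{7}{M_j}-10\exp\Big(-\frac{\tau}{2M_j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $M=M_j$, $L=L_j$ and $y=x_{w'}(t')$. Let $I$ and $I'$ be the $(j+1)$-blocks containing $t$ and $t'$. Recall that $y$ has nonnegative coordinates.

{\bf Case I.} The names of $I$ and $I'$ are different. The negative coordinates of $D_j(t)$ have level $j$ and carry names of children of $I$. By Lemma \ref{basic}(i), at most three of these names occur among the nonzero level-$j$ coordinates of $y$. For each such name, the decay contributes at least $-2L/(ML)=-2/M$. Each of its $L$ data terms contributes at least $-\frac{1}{16}\cdot\frac{\pi}{2ML}$. The total is at least $-3(2+\pi/32)/M \geq -7/M$.

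{\bf Case II.} The names of $I$ and $I'$ are equal. Write $t'=b'+\tau'L$, where $b'$ is the left end of $I'$, and put $z=|\tau-\tau'|/M$. We estimate the three kinds of terms.

{\it The rising term.} We have $\dot H_I(t)=1/\sqrt{2L\tau}$ and $e_I^Ty=\sqrt{2L\tau'}$. The contribution is
\begin{equation} \label{rise}
\sqrt{\tau'/\tau} \geq \min\{1,\tau'/\tau\} \geq \max\{0,1-Mz/\tau\}.
\end{equation}

{\it The decaying terms.} The $i$-th child of $I$ is decaying when $i+1<\tau$. Its coefficient is then $\sqrt{2L}\,e^{-(\tau-i-1)/M}$, and the derivative is $-1/(ML)$ times this. The same coordinate of $y$ is zero if $i>\tau'$. Otherwise it is at most $\sqrt{2L}\,e^{-(\tau'-i-1)/M}$, whether the $i$-th child of $I'$ is rising or decaying. With $\mu=\min\{\tau,\tau'\}$, the contribution has absolute value at most
\begin{equation} \label{decay}
\frac2M\,e^{2/M}e^{-z}\sum_{i \leq \mu}e^{-2(\mu-i)/M} \leq \frac{(2/M)\,e^{2/M}}{1-e^{-2/M}}\,e^{-z} \leq e^{4/M}e^{-z} \leq e^{-z}+\frac5M.
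\end{equation}
Here we used $1-e^{-x} \geq xe^{-x}$.

{\it The rotating terms.} A position $u$ in the $i$-th child of $I$ is rotating when $0<\tau-i-1<M$. There are at most $ML$ such positions. If the angle of $g_u(t)$ is $\theta$, its contribution is
$$\frac14\cdot\frac{\pi}{2ML}\big(-\sin\theta\,f^j_u+\cos\theta\,f^{j+1}_u\big)^Ty.$$
This is nonnegative if $y^Tf^j_u=0$, so suppose $y^Tf^j_u>0$. By Lemma \ref{basic}(i), this coordinate of $y$ comes from the position $u'=b'+(u-b)$. Hence $w'_{u'}=w_u$ and $\tau' \geq i$. As $I$ and $I'$ have the same name, $u$ and $u'$ also use the same coordinate at level $j+1$. Put
$$\theta'=\frac\pi2\min\Big\{1,\frac{\max\{0,\tau'-i-1\}}{M}\Big\}.$$
Then $y^Tf^j_u \leq \frac14\cos\theta'$ and $y^Tf^{j+1}_u \geq \frac14\sin\theta'$. Since $|\theta'-\theta| \leq \pi z/2$, the contribution is at least
$$\frac{\pi}{32ML}\sin(\theta'-\theta) \geq -\frac{\pi^2z}{64ML}.$$
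It can be negative only if $\theta'<\theta$. In that event $\tau-M-1<i \leq \tau'<\tau$, so $z \leq 2$. Thus the rotating terms together contribute at least $-z/6$ when $z \leq 2$, and at least $0$ when $z>2$.

Combining this with (\ref{rise}) and (\ref{decay}), we get $D_j(t)^Ty \geq \Phi-5/M$, where
$$\Phi=\max\{0,1-Mz/\tau\}-e^{-z}-\begin{cases} z/6, & \text{if } z \leq 2;\\ 0, & \text{if } z>2.\end{cases}$$
If $\tau<4M$, then $\Phi \geq -4/3 \geq -10e^{-2} \geq -10e^{-\tau/(2M)}$. If $\tau \geq 4M$, there are three subcases.

{\bf Subcase 1.} $z \leq 2$. By concavity, $1-e^{-z} \geq (1-e^{-2})z/2 \geq 0.43z$. Hence $\Phi \geq (0.43-\frac14-\frac16)z \geq 0$.

{\bf Subcase 2.} $2<z \leq \tau/(2M)$. Then $\Phi \geq \frac12-e^{-2}>0$.

{\bf Subcase 3.} $z>\tau/(2M)$. Then $\Phi \geq -e^{-z} \geq -e^{-\tau/(2M)}$.

In every case (\ref{loss}) follows.
\end{proof}

We next add the losses over all levels and include the jumps of the path.

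\begin{lemma} \label{measure}
There is a nonnegative measure $\nu$ on $(0,T]$, of total mass at most $T/512$, with the following property. For every word $w$, every integer $0 \leq u<T$, all $u \leq t<t^+ \leq u+1$, and every convex combination $y$ of states,
\begin{equation} \label{step}
\big(x_w(t^+)-x_w(t)\big)^Ty \geq \big(\sqrt{t^+-u}-\sqrt{t-u}\big)\,v_u^Ty-\nu\big((t,t^+]\big).
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may assume that $y$ is a state. Give $\nu$ the density obtained by summing over $j<J$ the absolute value of the right-hand side of (\ref{loss}). The integral of the $j$-th summand over one $(j+1)$-block is at most
$$L_j(7N_j/M_j+20M_j)=27M_jL_j.$$

The clock terms of level $j<J$ jump only at the end of their parent, and those of level $J$ do not jump. At the end of a $(j+1)$-block, the left limits of the coefficients of its children add up to at most
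$$\sqrt{2L_j}\sum_{i \geq 0}e^{-i/M_j} \leq \sqrt{2L_j}\,(M_j+1).$$
These jumps therefore lower the inner product with $y$ by at most $2(M_j+1)L_j$.

A function $g_u$ can jump only at a time $E_{j+1}(u)$ for which $E_{j+1}(u)-E_j(u)<M_jL_j$, for some $j<J$. This means that $u$ lies in one of the last $M_j$ children of its $(j+1)$-block. There are $M_jL_j$ such positions in each $(j+1)$-block. A jump of $g_u/4$ lowers the inner product with $y$ by at most $\sqrt2/16<1$.

Accordingly, for each $j<J$ we add to $\nu$ an atom of mass $4M_jL_j$ at the end of every $(j+1)$-block. Integrating (\ref{velocity}) and including the jump at $t^+$ now gives (\ref{step}). The total mass of $\nu$ is at most
$$\sum_{j<J}\frac{T}{L_{j+1}}\,31M_jL_j=31T\sum_{j<J}\frac{1}{M_j} \leq \frac{32T}{M_0}=\frac{T}{512}. \qedhere$$
\end{proof}

\subsection{From Paths to Chains}

\begin{proof}[Proof of Theorem \ref{chains}]
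Let $P=2^{10}$. The chain of $w$ consists of the states
$$x_w\big(u+(r/P)^2\big), \qquad u=0,\dots,T-1, \quad r=0,\dots,P-1,$$
in order of time, followed by $x_w(T)$. Give the displayed state the {\it label} $(a,w_u,r)$, where $a$ is the name of $[u,u+1)$. For each label that occurs, form the convex hull of the states with that label, over all words and times. These polytopes are $C_2,\dots,C_n$, and $C_1=\{0\}$. We have $n \leq 1+N_0^2sP=1+2^{66}s \leq 2^{67}s$.

Every point of $B$ is a convex combination of states. Parts (i) and (iii) of the theorem, and the bound on the dimension, follow from Lemma \ref{basic}.

Consider the step that leaves a state with label $(a,w_u,r)$. The coefficient of $v_u^Ty$ in (\ref{step}) is $1/P$. The vector $v_u$ is determined by the label, and every state $y$ with that label satisfies $v_u^Ty \geq \beta r/P$. The same holds on their convex hull. Summing (\ref{costdef}) along the chain and using Lemma \ref{measure}, we get
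$$\sum_{i<\ell}\cost(x_i,x_{i+1};C_{\alpha_i}) \leq \beta T-2T\sum_{r=0}^{P-1}\frac{\beta r}{P^2}+\frac{T}{256}=\frac{\beta T}{P}+\frac{T}{256} \leq \frac{T}{128}.$$
For arbitrary $y \in B$ we still have $v_u^Ty \geq 0$. The total cost relative to $B$ is therefore at most $\beta T+T/256 \leq 3T$.
\end{proof}

\section{Lower Bounds on the Size of Witness Sets}

The arguments in this section remain valid if further sets are added to the family. We can therefore pad a family to exactly $k$ sets by adding singletons that are far from it and from one another.

\subsection{The Case of Many Sets}

\begin{prop} \label{many}
Let $k \geq 2^{136}$ and $T_0 \geq 1$. There are $k$ polytopes in dimension $O(kT_0)$, with $\rho_* \leq 6\sqrt{T_0}$ and $\delta_* \geq \sqrt\gamma$, for which every witness set has at least $k^{T_0/16}$ points.
\end{prop}

\begin{proof}
Apply Theorem \ref{chains} with $s=\lfloor k/2^{67} \rfloor \geq \sqrt k$. Then $n \leq k$. Let $c_1,\dots,c_n$ be the vertices of a regular simplex with edge length $\sqrt\gamma$. Put $K_\alpha=C_\alpha \times \{c_\alpha\}$ and pad the family.

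Given a witness set $W$, let $Q$ consist of the first components of its points in $K_1 \cup \dots \cup K_n$. For $x \in C_\alpha$, a point of $W$ nearest to $(x,c_\alpha)$ has the form $(q,c_\alpha)$ with $q \in C_\alpha$. Comparing it with the other points of $W$ gives $d^2(x,q) \leq d^2(x,Q)+\gamma$. Since $C_\alpha \subset B$, condition (\ref{track}) holds. By Lemma \ref{count}, $|W| \geq s^{T/4} \geq k^{T_0/16}$.
\end{proof}

\subsection{The Case of Three Sets in the Plane}

We first show that one convex set can control a coordinate of the nearest witness points in another. Fix $0<\xi_0<1/4$. Choose a finite increasing sequence from $\xi_0$ to $1/4$ whose consecutive ratios are at most $1.01$. Let $G$ be the convex hull of the points $(\xi,\xi^{10})$ with $\xi$ in this sequence. Every $(\xi,h) \in G$ satisfies $h \geq \xi^{10}$. For every $\xi \in [\xi_0,1/4]$ there is $(\xi,h) \in G$ with $h \leq 1.2\,\xi^{10}$.

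\begin{lemma} \label{control}
Let $Y$ be a compact convex set, and write a point $x$ of $Y \times \R^2$ as $(y(x),\xi(x),h(x))$. Let $W$ be a witness set for a family that includes
$$K \subset Y \times [\xi_0,1/4] \times \{0\} \qquad \text{and} \qquad K'=Y \times G.$$
If $x \in K$ and $q$ is a point of $W$ nearest to $x$, then $\xi(q)<\frac32\,\xi(x)$.
\end{lemma}

\begin{proof}
We have $q \in K$. Put $a=\xi(q)$, and suppose for a contradiction that $\xi(x) \leq 2a/3$.

For every $z \in K'$, some $p \in W \cap K'$ is strictly closer to $z$ than $q$ is. Equivalently, $d^2(p,q)<2(z-q)^T(p-q)$. This inequality is affine in $z$, and $K'$ is compact. By the minimax theorem there are convex weights $\mu_p$ on $W \cap K'$ such that, with $\overline p=\sum\mu_pp \in K'$,
\begin{equation} \label{minimax}
S:=\sum_p\mu_p\,d^2(p,q)<2(z-q)^T(\overline p-q) \qquad \text{for all } z \in K'.
\end{equation}
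Write $\overline p-q=(\omega,-u,v)$. Then $v \geq (a-u)^{10}>0$, and by convexity $S \geq v^2$.

Since $\xi_0 \leq \xi(x) \leq 5a/6$, there is a point $(5a/6,\eta) \in G$ with $\eta \leq 1.2\,(5a/6)^{10}<a^{10}/5$. Substituting $z=(y,5a/6,\eta)$ in (\ref{minimax}) gives
\begin{equation} \label{test}
S<2(y-y(q))^T\omega+\frac{au}{3}+2\eta v \qquad \text{for all } y \in Y.
\end{equation}

We claim that $\eta v \leq au/6$. Otherwise, (\ref{test}) with $y=y(q)$ gives $v^2<4\eta v$, so $v<4\eta<0.8\,a^{10}$. It follows that
$$u<\frac{6\eta v}{a}<\frac{24\eta^2}{a}<a^{19}<\frac{a}{100}.$$
But then $v \geq (a-u)^{10}>0.9\,a^{10}$, which is impossible. This proves the claim, and in particular $u>0$.

Now take $y=y(x)$ in (\ref{test}). Using the claim and $a-\xi(x) \geq a/3$, we get
$$S<2(y(x)-y(q))^T\omega+\frac{2au}{3} \leq 2(x-q)^T(\overline p-q).$$
Hence some $p \in W$ satisfies $d^2(p,q)<2(x-q)^T(p-q)$, that is, $d(x,p)<d(x,q)$. This contradicts the choice of $q$.
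\end{proof}

\begin{prop} \label{plane}
For all sufficiently large $R$ there are a segment, a convex polygon and a point in the plane, with $\rho_* \leq R\delta_*$, for which every witness set has $\Omega(\log R)$ points.
\end{prop}

\begin{proof}
Put $\xi_0=R^{-1/10}$, $K_1=[\xi_0,1/4] \times \{0\}$, $K_2=G$ and $K_3=\{(1/4,-1/8)\}$. Then $\rho_* \leq 1$ and $\delta_* \geq 1/R$. Let $a_1<\dots<a_r$ be the abscissas of the points of a witness set $W$ that lie in $K_1$.

The point of $K_3$ belongs to $W$ and is not nearest to $(1/4,0)$, so $a_r>1/8$. Apply Lemma \ref{control} with $Y$ a single point. At $x=(\xi_0,0)$ it gives $a_1<\frac32\xi_0$. At the midpoint of two consecutive witness points of $K_1$, both are nearest, so $a_{i+1}<\frac34(a_i+a_{i+1})$. This means $a_{i+1}<3a_i$. Therefore $3^{r-1}>1/(12\xi_0)=R^{1/10}/12$.
\end{proof}

\subsection{The Case of Three Sets in High Dimension}

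We now place all the polytopes $C_\alpha$ inside one convex set, above different points of a hyperbola. The other two sets control the two coordinates of the plane of the hyperbola.

\begin{prop} \label{three}
There is an absolute constant $\delta_0 \in (0,\sqrt\gamma]$ with the following property. For every $T_0 \geq 1$ there are three polytopes in dimension $O(T_0)$, with $\rho_* \leq 7\sqrt{T_0}$ and $\delta_* \geq \delta_0$, such that every witness set for a family that includes them has at least $2^{T_0/2}$ points.
\end{prop}

\begin{proof}
Apply Theorem \ref{chains} with $s=16$, so that $n \leq 2^{71}$. Put
$$\Lambda=3/\gamma, \qquad \xi_0=\Lambda^{-n}, \qquad c_\alpha=(\Lambda^{-\alpha},\Lambda^{\alpha-n-1}) \in [\xi_0,1/\Lambda]^2 \quad (1 \leq \alpha \leq n).$$
In coordinates $(y,\xi,\xi',h)$, define
\begin{align*}
K_1&=\conv\Big(\bigcup_\alpha C_\alpha \times \{c_\alpha\}\Big) \times \{0\},\\
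K_2&=\{(y,\xi,\xi',h):\ y \in B,\ \xi' \in [\xi_0,1/4],\ (\xi,h) \in G\},\\
K_3&=\{(y,\xi,\xi',h):\ y \in B,\ \xi \in [\xi_0,1/4],\ (\xi',-h) \in G\}.
\end{align*}
Their diameters are at most $7\sqrt T$. The coordinate $h$ shows that their mutual distances are at least $\xi_0^{10} \geq \delta_0:=\Lambda^{-10 \cdot 2^{71}}$.

Let $W$ be a witness set, and let $Q$ consist of the $y$-components of the points of $W \cap K_1$. We verify (\ref{track}). Let $x \in C_\alpha$, and let $(q,\overline c,0) \in K_1$ be a point of $W$ nearest to $(x,c_\alpha,0)$. The square $[\xi_0,1/\Lambda]^2$ has squared diameter at most $2/\Lambda^2 \leq \gamma$. Hence $d^2(x,q) \leq d^2(x,Q)+\gamma$.

Apply Lemma \ref{control} to $K_1,K_2$, and then, after reflecting $h$, to $K_1,K_3$. It shows that $\overline c<\frac32c_\alpha$ in both coordinates. Thus the linear function
$$\psi(\xi,\xi')=\Lambda^\alpha\xi+\Lambda^{n+1-\alpha}\xi'$$
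satisfies $\psi(\overline c)<3$. On the other hand, $\psi(c_{\alpha'})=\Lambda^{\alpha-\alpha'}+\Lambda^{\alpha'-\alpha}$ is positive for all $\alpha'$ and at least $\Lambda$ for $\alpha' \neq \alpha$.

Write $(q,\overline c)$ as a convex combination of points of the sets $C_{\alpha'} \times \{c_{\alpha'}\}$. The total weight of the indices $\alpha' \neq \alpha$ is then at most $3/\Lambda=\gamma$. Since every $C_{\alpha'}$ lies in $B$, we obtain $q \in (1-\gamma)C_\alpha+\gamma B$. By Lemma \ref{count}, $|W| \geq 16^{T/4} \geq 2^{T_0/2}$.
\end{proof}

\begin{remark}
The three polytopes are separated by the parallel hyperplanes $h=\pm\delta_0/2$. So they lie in the three Voronoi cells of three points on the $h$-axis. The exponential size comes entirely from the requirement that the witness points belong to the sets. For two sets, the distance duality says that this requirement costs nothing.
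\end{remark}

\subsection{The General Case}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $T_0=(R\delta_0/7)^2$ and $c=\delta_0^2/(49 \cdot 272)$, so that $cR^2=T_0/272$. If $T_0<1$, take $k$ distinct points on a line. Their only witness set has $k \geq k^{cR^2}$ points.

Suppose $T_0 \geq 1$. If $k \geq 2^{136}$, use Proposition \ref{many}. If $3 \leq k<2^{136}$, pad the family of Proposition \ref{three} and note that $2^{T_0/2} \geq k^{T_0/272}$. In both cases $\rho_*/\delta_* \leq 7\sqrt{T_0}/\delta_0=R$, and the dimension is $O(kR^2)$.
\end{proof}

\section{Conclusions and Future Work}

The distance duality extends to $k$ pairwise disjoint compact convex sets with a witness set whose size is independent of the dimension. For $k \geq 3$, $R \geq 1$ and unrestricted dimension, the worst-case size is $k^{\Theta(R^2)}$. The lower bound concerns the certificate itself. Any extension of the Triangle Algorithm that lists a witness set for three sets therefore needs $2^{\Omega(R^2)}$ steps in the worst case, whatever its pivot rule. This does not affect the separation of the sets two at a time, for which $\binom k2$ independent witness pairs suffice. The difficulty lies in making a single Voronoi diagram serve all the pairs.

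We leave three questions open.

{\bf (1)} What is the worst-case size in a fixed dimension? For three sets in the plane, the bounds given here are $\Omega(\log R)$ and $O(R^2)$.

{\bf (2)} What is the best constant in the exponent? We made no attempt to optimize $c$. The value obtained from Proposition \ref{three} is far too small to say anything about instances of practical size.

{\bf (3)} Our polytopes are defined as convex hulls of exponentially many points. Does the lower bound $2^{\Omega(R^2)}$ hold for three polytopes whose number of vertices is polynomial in $R$?

\end{document}
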